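# An $n^{-2/3}$ lower bound on the cost of a baseline in a quadratic peak time rebate model

Claude

*Autonomous unpublished manuscript*

## Abstract

Vuelvas and Ruiz showed that a rational consumer in a Peak Time Rebate (PTR) program distorts a baseline taken from the previous period. This paper studies how much any other baseline computed from $n$ periods can repair. Their model is kept: one event, a saturated quadratic utility and additive shocks. The shocks are independent and identically distributed, and the incentive is too small to drive consumption to zero. The operator knows every parameter except the mean demand. The loss of a program is the value of its baseline error, plus any fines, plus the cost of distorted consumption.

For every bounded unimodal shock density with bounded support, every program has worst-case loss at least $(1-o(1))\frac{\gamma}{4}(a\delta^2/n)^{2/3}$. Here $\gamma$ is the curvature of the utility, $1/(2a)$ is the height of the density and $\delta$ is the expected peak reduction under a correct baseline. For uniform shocks, a recentred High $X$ of $n$ rule attains this order, while the ordinary average does not. For uniform shocks and programs whose baseline never exceeds the true mean under rational play, the least loss is exactly $(1+o(1))\frac{\gamma}{4}(3a\delta^2/n)^{2/3}$.

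## 1. Introduction

A PTR program is a demand response (DR) scheme that pays a consumer for using less than a baseline during a peak event. The System Operator (SO) computes the baseline from earlier meter readings, and the consumer controls those readings. The resulting incentive problem is discussed in [2]. In [1], the consumer's decisions are posed as a stochastic program with an arbitrary baseline function of $n$ past periods. The program is then solved for one past period and uniform shocks, and the design of a better mechanism is left open.

Later work analyzes particular families of programs. Averaging rules are treated in [3]. In [4], structural and numerical results are obtained for High $X$ of $n$ rules, which average the $X$ largest readings. Self-reported baselines are proposed in [5, 6, 7]. In [6], a lower bound on cost is proved for linear rewards and penalties. In [7], the inflation of the report is computed for quadratic penalties. These results do not say how well an arbitrary baseline function can perform.

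The closest general bounds come from statistics. In [8, 9], Cramér–Rao inequalities are proved for the sensitivity of an estimator to infinitesimal perturbations, and for the trade-off between sensitivity and variance. They concern regular estimators evaluated on unmanipulated samples. In [10], location estimation, including the uniform case, is studied against an adversary with a fixed perturbation budget. A PTR consumer instead pays for each deviation, as in costly state falsification [11], and adapts to the rule and to the past. The readings are then dependent, and their law is determined by the rule itself.

In this paper, the baseline function is optimized against such a consumer. Under the assumptions of Section 2, the contributions are the following.

- A lower bound of order $n^{-2/3}$ is proved for the worst-case loss of every program. The baseline may be biased or discontinuous. It may use a self-report, and it may be backed by fines that depend on the $n$ readings.
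- For uniform shocks, the exponent is shown to be optimal. A recentred High $X$ of $n$ rule with $X$ of order $n^{2/3}$ attains it. The ordinary average has loss of order $n^{-1/2}$.
- For uniform shocks, the optimal constant is found among programs that eliminate baseline inflation. It is attained by a continuous function of the readings alone, so reports and fines give no gain to leading order in this class.

The proofs use three established ideas: envelope formulas for dynamic incentives [12, 13], the continuation payoff as a state variable [14, 15], and the use of a special convex function to bound a martingale [16]. Lemma A.2 is a truncated relative of the variance–sensitivity inequality in [9]. The hyperbolic sine in Appendix D is the profile that the equation of [9] yields for a uniform location family.

Section 2 gives the setting, and Section 3 states the design problem. Section 4 contains the results, Section 5 evaluates them numerically, and Section 6 concludes. The proofs are in the appendices.

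## 2. Setting

Periods $1,\dots,n$ set the baseline, and period $n+1$ is the event. Without a program, the consumer would use $\mu+\theta_i$ in period $i$. The mean demand $\mu$, written $\overline q$ in [1], is known to the consumer. The SO knows only that it lies in an interval $Q=[\mu_-,\mu_+]$ of length $|Q|>0$. All other parameters are known to both.

The shocks $\theta_i$ are independent with mean zero, and $\theta_i$ is observed privately at the start of period $i$. They have a common density $f$, with distribution function $F$. The density is bounded and unimodal, with bounded support $[\underline\theta,\overline\theta]$. Put
$$a=\frac{1}{2\sup f}.$$
In the *uniform case*, which is the one solved in [1], the shocks are uniform on $[-a,a]$.

The retail price is $p>0$, the rebate price is $p_2>0$, and consumption lies in $[0,q_{\max}]$. Let $\gamma>0$ be the curvature of the utility and $\rho=p_2/\gamma$. It is assumed throughout that
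$$\rho<\mu_-+\underline\theta,\qquad \mu_++\overline\theta<q_{\max}.$$
The first condition is case 1 of [1]. No order between $p_2$ and $p$ is required.

### 2.1 Utility function and deviation cost

All money amounts are divided by $\gamma$.

**Definition 2.1.** The *deviation* in period $i$ is $d_i=q_i-\mu-\theta_i$, where $q_i$ is the consumption. With the utility of [1], the deviation lowers the period's payoff by $c_i=c(d_i)$, where
$$c(d)=\begin{cases}d^2/2,& d\le p/\gamma,\\ (p/\gamma)d-p^2/(2\gamma^2),& d>p/\gamma.\end{cases}$$

The function $c$ is convex and continuously differentiable. Checking its two branches gives
$$c'(d)^2\le 2c(d),\qquad t|d|\le c(d)+t^2/2\quad\text{for }0\le t\le p/\gamma. \tag{1}$$

### 2.2 Rebate and program definition

At the event, the consumer is called with probability $r\in(0,1]$, independently of everything else. A called consumer with baseline $b$ and requirement $x=\mu+\theta_{n+1}$ chooses either $x$ or $x-\rho$, as in [1]. The gain is
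$$\max_q\{\rho(b-q)^+-c(q-x)\}=\rho\,(b-x+\rho/2)^+ .$$

**Definition 2.2.** The *value of the baseline* is $W(b-\mu)$, where $W(z)=r\rho\,E(z+\rho/2-\theta)^+$.

The function $W$ is convex, with $0\le W'\le\rho$ and $W''\le\rho/(2a)$ almost everywhere. The number
$$\delta=W'(0)=r\rho F(\rho/2)>0$$
is also the expected peak reduction when $b=\mu$.

**Definition 2.3.** A *program* asks for a message $m$ from a compact interval before period 1. It then sets a baseline $b(m,q_1,\dots,q_n)$ and a fine $\varphi(m,q_1,\dots,q_n)\ge0$, both bounded Borel functions. A program is *plain* if it has no message and no fine.

Plain programs are the baseline functions of [1].

## 3. General problem formulation

Payoffs are measured relative to the ideal program, which sets $b=\mu$ without looking at the readings. The consumer's problem is the recursion
$$Y_n=W(b-\mu)-W(0)-\varphi,$$
$$u_i(\theta)=\max_{q_i\in[0,q_{\max}]}\{Y_i-c(q_i-\mu-\theta)\},\qquad Y_{i-1}=\int u_i(\theta)f(\theta)\,d\theta, \tag{2}$$
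$$V(\mu)=\max_m Y_0 .$$
Here $Y_i$ is a function of $(m,q_1,\dots,q_i)$. The programs considered are those for which these maxima are attained by Borel selections. This includes every continuous program. A *rational* consumer follows such a selection, and the results hold however ties are broken.

**Definition 3.1.** With expectations taken under rational play, the *loss* of a program is
$$L=\sup_{\mu\in Q}\ell(\mu),\qquad \ell(\mu)=E|W(b-\mu)-W(0)|+E\varphi+\sum_{i=1}^nEc_i .$$

The first term is the value wrongly granted or withheld through baseline error. The last term is the welfare destroyed while the baseline is being set. Note that $|V(\mu)|\le\ell(\mu)$.

**Definition 3.2.** A program is *inflation-free* if, for every $\mu\in Q$, rational play gives $b\le\mu$ almost surely.

Every program that recovers $\mu$ exactly is inflation-free. For an inflation-free program, $\ell(\mu)=-V(\mu)$, so the loss is the consumer's shortfall from the ideal payoff.

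The SO's problem is to minimize $L$. In asymptotic statements, $n\to\infty$ with the other model parameters fixed.

## 4. Bounds for $n$ periods

The results are stated in terms of
$$B_n=\frac14\left(\frac{a\delta^2}{n}\right)^{2/3},\qquad C_0=\frac{2}{|Q|}+\frac{\rho}{a\delta}.$$

### 4.1 Arbitrary programs

**Theorem 4.1.** For every program, every $n$ and every $\eta\in(0,1]$,
$$\delta\le\sqrt{\frac{8(1+\eta)n}{a}}\;L^{3/4}+\frac4\eta L^{1/2}+C_0L. \tag{3}$$
Consequently $L\ge(1-o(1))B_n$, uniformly over programs.

The proof is in Appendix A. An accurate baseline must follow $\mu$, so the consumer's marginal incentives to deviate add up to about $\delta$. An incentive spread over all values of the shock makes the payoff noisy. An incentive concentrated on a few values causes expensive deviations. The exponent $2/3$ balances these two effects.

The theorem also limits accuracy alone, if the baseline must serve *passive* consumers as well. These are consumers who always choose $d_i=0$.

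**Corollary 4.2.** Suppose a plain program has $E|b-\mu|\le\mathcal E$ for all $\mu\in Q$, under both passive and rational play. Then $\mathcal E\ge(1-o(1))B_n/(3\rho)$.

For passive consumers with uniform shocks, the midpoint of the largest and smallest readings has error $O(1/n)$. No plain program keeps that accuracy once the consumer may be rational.

The next result shows that a familiar rule has the optimal order. The *recentred High $X$ of $n$ rule* is the average of the $X$ largest readings, minus the expected average of the $X$ largest of $n$ shocks.

**Theorem 4.3.** In the uniform case, for $2p_2/p\le X\le n$, the recentred High $X$ of $n$ rule has
$$L\le\frac{2\rho a\sqrt X}{n}+\frac{4\rho^2}{X}.$$
Under both passive and rational play, $E|b-\mu|\le 2a\sqrt X/n+2\rho/X$. Both bounds are $O(n^{-2/3})$ for $X=\lceil n^{2/3}\rceil$. The ordinary average, $X=n$, has $L=(1+o(1))\,a\delta\sqrt{2/(3\pi n)}$.

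The proof is in Appendix B.

### 4.2 Inflation-free programs

**Theorem 4.4.** For every inflation-free program, every $n$ and every $\eta\in(0,1]$,
$$\delta\le(1+\eta)^2\sqrt{\frac{8}{3a}}\,(\sqrt n+1)L^{3/4}+\frac{18}{\eta^3}L^{1/2}+C_0L. \tag{4}$$
Consequently $L\ge(1-o(1))\,3^{2/3}B_n$, uniformly over inflation-free programs.

**Theorem 4.5.** In the uniform case, there are continuous, plain, inflation-free programs with $L\le(1+o(1))\,3^{2/3}B_n$.

The proofs are in Appendices C and D. In money units, the least loss of an inflation-free program under uniform shocks is therefore
$$(1+o(1))\,\frac{\gamma}{4}\left(\frac{3a\delta^2}{n}\right)^{2/3}.$$

The optimal program takes a claimed mean and opens a small debt, which is eventually deducted from the baseline. Readings near the top of the claimed range reduce the debt, and readings near the bottom increase it. The size of these changes grows with the debt. A consumer who overstates the mean thus tends to accumulate debt and to face a stricter test.

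## 5. Numerical examples

The parameters of [1] are used: $p=0.26$ \$/kWh, $\gamma=0.05$, $q_{\max}=20$ kWh, $r=1$ and uniform shocks. The mean lies in $Q=[7.5,8.5]$ kWh. Table 1 evaluates the leading terms of Section 4. Its entries are not simulations or guarantees at finite $n$.

| $p_2$ | $a$ | $n$ | $\delta$ | Lower bound, all programs | Optimum, inflation-free | Ordinary average |
|---|---|---|---|---|---|---|
| 0.15 | 2 | 10 | 2.625 | 1.55 | 3.22 | 3.82 |
| 0.15 | 2 | 100 | 2.625 | 0.33 | 0.69 | 1.21 |
| 0.15 | 2 | 1000 | 2.625 | 0.07 | 0.15 | 0.38 |
| 0.26 | 2 | 100 | 5.200 | 0.83 | 1.73 | 2.40 |
| 0.15 | 4 | 100 | 2.063 | 0.38 | 0.80 | 1.90 |

*Table 1. Leading terms of the loss, in cents per event.*

The optimal loss grows as $\delta^{4/3}$, so a deeper peak reduction carries a higher loss per kWh. For fixed $\delta$, it grows with the uncertainty as $a^{2/3}$, whereas the loss of the average grows linearly in $a$.

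## 6. Conclusions

In the model of Section 2, no choice of baseline function, self-report or fine brings the worst-case loss below order $n^{-2/3}$. With uniform shocks, a High $X$ of $n$ rule attains this order, and the best constant for inflation-free programs has been determined.

Three limitations remain.

- For unrestricted programs with uniform shocks, the optimal loss is located only between $B_n$ and $3^{2/3}B_n\approx2.08B_n$, to leading order.
- The lower bounds are not claimed to be tight for other densities. They also do not cover changes to the payment rule of the event period.
- The program of Theorem 4.5 relies on exact rationality and known parameters. Its role is to show that the constant in Theorem 4.4 cannot be raised.

## Appendix A. Proof of Theorem 4.1 and Corollary 4.2

**Lemma A.1.** After every history, $u_i$ is Lipschitz on $[\underline\theta,\overline\theta]$, and $u_i'(\theta_i)=c'(d_i)$ for almost every $\theta_i$. Moreover, there is a $\mu\in Q$ for which
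$$\sum_{i=1}^nE\,c'(d_i)\ge\delta-C_0L. \tag{5}$$
In particular, $L>0$.

*Proof.* Suppose a function on an interval is the pointwise maximum of differentiable functions with uniformly bounded derivatives. Then it is Lipschitz. At an interior point where it is differentiable, it has the same derivative as any maximizing member, because their difference has a minimum there. Applied to (2), this proves the first statement.

A *plan* consists of a message and Borel maps $(\theta_1,\dots,\theta_i)\mapsto q_i$. The set of plans does not depend on $\mu$, and $V(\mu)$ is the maximum over plans of
$$E\Big[W(b-\mu)-W(0)-\varphi-\sum_i c(q_i-\mu-\theta_i)\Big].$$
Hence $V$ is Lipschitz, and for almost every $\mu$,
$$V'(\mu)=\sum_iE\,c'(d_i)-E\,W'(b-\mu).$$
Since $|V|\le L$ on $Q$, this identity holds at some $\mu$ with $V'(\mu)\ge-2L/|Q|$.

For $z<0$,
$$\delta\,(\delta-W'(z))\le\delta^2-W'(z)^2=2\int_z^0W'W''\le\frac\rho a\,|W(z)-W(0)|.$$
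For $z\ge0$, one has $W'(z)\ge\delta$. Therefore $EW'(b-\mu)\ge\delta-\rho L/(a\delta)$, and (5) follows. If $L=0$, all deviations vanish almost surely, which contradicts (5). ∎

**Lemma A.2.** Let $\Delta$ be Lipschitz on $[\underline\theta,\overline\theta]$ and let $k>0$. Put $v=E\min(|\Delta(\theta)|,k)^2$ and $e=E\Delta'(\theta)^2$. Then
$$E\Delta'(\theta)\le\sqrt{2/a}\,(ve)^{1/4}+(ve)^{1/2}/k .$$

*Proof.* Let $H(t)=\int_0^{|t|}\min(x,k)\,dx$. Considering $|t|\le k$ and $|t|>k$ separately gives
$$|t|\le\sqrt{2H(t)}+H(t)/k.$$

For an interval $I=[x_-,x_+]$ in the support, put $S_I=\int_I\min(|\Delta|,k)\,|\Delta'|$. Let $x_0$ minimize $|\Delta|$ on $I$, and put $\widetilde\Delta=\Delta-\Delta(x_0)$. Either $\Delta(x_0)=0$ or $\Delta$ has constant sign on $I$. In both cases, $|\widetilde\Delta|\le|\Delta|$ on $I$. Integrating the derivative of $H(\widetilde\Delta)$ from $x_0$ to each endpoint gives
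$$H(\widetilde\Delta(x_-))+H(\widetilde\Delta(x_+))\le S_I.$$
Thus
$$\int_I\Delta'\le|\widetilde\Delta(x_-)|+|\widetilde\Delta(x_+)|\le2\sqrt{S_I}+S_I/k .$$

By unimodality, $\{f>t\}$ is an interval for $0<t<1/(2a)$. Apply the last bound to its closure and integrate in $t$. The Cauchy–Schwarz inequality gives
$$E\Delta'\le\sqrt{2S/a}+S/k,\qquad S=E[\min(|\Delta|,k)\,|\Delta'|].$$
A second application gives $S\le\sqrt{ve}$. ∎

*Proof of Theorem 4.1.* Fix a $\mu$ that satisfies (5). Let $E_{i-1}$ denote expectation given $\theta_1,\dots,\theta_{i-1}$. Along rational play, define
$$\Delta_i=u_i(\theta_i)-Y_{i-1}=Y_i-c_i-Y_{i-1},\qquad s_i=E_{i-1}c'(d_i),\qquad e_i=E_{i-1}c'(d_i)^2 .$$
Then $E_{i-1}\Delta_i=0$, and $e_i\le2E_{i-1}c_i$ by (1). For any $k_i>0$ determined by the past, the two lemmas give
$$s_i\le\sqrt{2/a}\,(v_ie_i)^{1/4}+(v_ie_i)^{1/2}/k_i,\qquad v_i=E_{i-1}\min(|\Delta_i|,k_i)^2. \tag{6}$$

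The process $M_i=Y_i-\sum_{j\le i}c_j$ is a martingale with increments $\Delta_i$. It satisfies $E|M_i|\le E|M_n|\le L$. Put
$$w_i=L+|M_{i-1}|,\qquad k_i=\eta w_i,\qquad \xi_i=v_i/w_i^2.$$

Consider $\Phi(y)=|y|-L\log(1+|y|/L)$. It satisfies $0\le\Phi(y)\le|y|$ and $\Phi''(y)=L/(L+|y|)^2$. Within distance $k_i$ of $M_{i-1}$, one has $\Phi''\ge L/((1+\eta)w_i)^2$. The gap between a convex function and its tangent grows with the distance from the point of tangency. Hence
$$E_{i-1}\Phi(M_i)-\Phi(M_{i-1})\ge\frac{L\,\xi_i}{2(1+\eta)^2}.$$
Summing, and using $E\Phi(M_n)\le L$, gives the first of the bounds
$$\sum_iE\xi_i\le2(1+\eta)^2,\qquad\sum_iEe_i\le2L,\qquad\sum_iEw_i\le2nL .$$
The other two follow from $e_i\le2E_{i-1}c_i$ and $E|M_{i-1}|\le L$.

Inequality (6) now reads
$$s_i\le\sqrt{2/a}\;w_i^{1/2}\xi_i^{1/4}e_i^{1/4}+\xi_i^{1/2}e_i^{1/2}/\eta.$$
Hölder's inequality, applied jointly to the sum and the expectation, yields
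$$\sum_iEs_i\le\sqrt{2/a}\,(2nL)^{1/2}\big(4(1+\eta)^2L\big)^{1/4}+\frac{2(1+\eta)}{\eta}L^{1/2}.$$
Together with (5), this proves (3).

For the asymptotic statement, it suffices to consider programs with $L\le3B_n$. For these, the last two terms of (3) tend to zero uniformly when $\eta$ is fixed. Solve for $L$, and then let $\eta\to0$. ∎

*Proof of Corollary 4.2.* A rational consumer does at least as well as a passive one. Since $W$ is $\rho$-Lipschitz, this gives $\sum_iEc_i\le2\rho\mathcal E$. Hence $L\le3\rho\mathcal E$, and Theorem 4.1 applies. ∎

## Appendix B. Proof of Theorem 4.3

Let $T$ be the recentred High $X$ of $n$ statistic. Let $Z$ be the value that $T-\mu$ would take under passive play with the same shocks, so that $EZ=0$. The $j$-th largest shock has variance
$$\frac{4a^2j(n+1-j)}{(n+1)^2(n+2)}\le\frac{4a^2j}{n^2}.$$
The triangle inequality in $L^2$ then gives
$$EZ^2\le4a^2X/n^2. \tag{7}$$

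Under any plan, $|T-\mu-Z|$ is at most the average of the $X$ largest $|d_i|$. Therefore (1), with $t=2\rho/X\le p/\gamma$, gives
$$2\rho\,|T-\mu-Z|\le\sum_ic_i+2\rho^2/X. \tag{8}$$

Under rational play, comparison with passive play gives $\sum_iEc_i\le\rho E|T-\mu-Z|$. By (8), both sides of this inequality are at most $2\rho^2/X$. Hence
$$E|T-\mu|\le E|Z|+\frac{2\rho}{X},\qquad \Big|\ell(\mu)-E|W(Z)-W(0)|\Big|\le\frac{4\rho^2}{X}.$$
With (7), these prove the stated bounds.

For $X=n$, $Z$ is the mean of the shocks, and $E|W(Z)-W(0)|=\delta E|Z|+O(1/n)$. The variables $\sqrt n\,Z$ have variance $a^2/3$, so they are uniformly integrable. The central limit theorem gives $E|Z|\sim a\sqrt{2/(3\pi n)}$. ∎

## Appendix C. Proof of Theorem 4.4

Keep $\mu$, $\Delta_i$, $s_i$ and $e_i$ from Appendix A. The program is inflation-free, so $Y_n\le0$ almost surely. By (2), every $Y_i\le0$ almost surely. Put $R_i=\eta L-Y_i$. Then
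$$R_i\ge\eta L,\qquad R_0\le(1+\eta)L,\qquad R_i-R_{i-1}=-\Delta_i-c_i.$$

**One period.** Fix $i$ and write $R=R_{i-1}$. Use $k_i=\eta^2R$ in (6), and define
$$g_i=R^{3/4}-E_{i-1}R_i^{3/4},\qquad \bar c=E_{i-1}c_i,\qquad \tilde v=E_{i-1}\min(|R_i-R|,k_i)^2 .$$
On $(0,R+k_i]$, the second derivative of $-x^{3/4}$ is at least $\frac3{16}(1+\eta)^{-2}R^{-5/4}$. Also $E_{i-1}(R_i-R)=-\bar c$. Comparison with the tangent at $R$ gives
$$g_i\ge\tfrac34R^{-1/4}\bar c+\tfrac3{32}(1+\eta)^{-2}R^{-5/4}\tilde v .$$

Next, $\min(|\Delta_i|,k_i)\le\min(|R_i-R|,k_i)+\min(c_i,k_i)$, and $\min(c_i,k_i)^2\le k_ic_i$. Therefore
$$v_i\le(1+\eta)\tilde v+(1+1/\eta)k_i\bar c=(1+\eta)(\tilde v+\eta R\bar c).$$
Substitute the resulting lower bound on $\tilde v$. Using $1-\eta/8\ge1/(1+\eta)$ and $\bar c\ge e_i/2$, one obtains
$$g_i\ge\frac{3R^{-1/4}e_i}{8(1+\eta)}+\frac{3R^{-5/4}v_i}{32(1+\eta)^3}\ge\frac{3\sqrt{v_ie_i}}{8(1+\eta)^2R^{3/4}} .$$
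The last step is the inequality between the arithmetic and geometric means. Now (6) and $R\ge\eta L$ give
$$s_i\le(1+\eta)\sqrt{\frac{16}{3a}}\,\sqrt{R_{i-1}^{3/4}g_i}+\frac{8(1+\eta)^2}{3\eta^2(\eta L)^{1/4}}\,g_i. \tag{9}$$

**Summation.** Let $z_i=ER_i^{3/4}$. Then $Eg_i=z_{i-1}-z_i\ge0$, so $\sum_iEg_i\le z_0$. By the Cauchy–Schwarz inequality,
$$E\sqrt{R_{i-1}^{3/4}g_i}\le\sqrt{z_{i-1}(z_{i-1}-z_i)}\le\frac{\sqrt{z_{i-1}^2-z_i^2}+(z_{i-1}-z_i)}{\sqrt2}.$$
The sum of the right-hand sides is at most $z_0(\sqrt n+1)/\sqrt2$.

Take expectations in (9) and sum over $i$. Use $z_0\le((1+\eta)L)^{3/4}$, $\frac83\,2^{11/4}<18$ and (5). This proves (4). The asymptotic statement follows as in Appendix A. ∎

## Appendix D. Proof of Theorem 4.5

A program with a message $m\in Q$ is constructed first. The message is removed in the last step.

Fix $\eta\in(0,1/2)$. Constants $D$, $D'$ and $K\ge1$ will be chosen in that order, independently of $n$, and $n$ is then taken large. The $O(\cdot)$ and $o(\cdot)$ terms may depend on these constants. They are uniform in the mean, the period, the history and the plan.

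### Step 1. The program

Put
$$\lambda=n^{-2/3},\quad N=\lfloor(1-\eta)n\rfloor,\quad\tau_i=N-i+n/K,$$
$$A=\sqrt{8/(3a)},\qquad J(R,\tau)=AR^{3/4}\tau^{1/2}.$$
The initial debt $R_0$ is defined by $J(R_0,N)=(1+\eta)\delta$. That is,
$$R_0=(1+\eta)^{4/3}\,\tfrac14\,(3a\delta^2/N)^{2/3}.$$
The ratio $R_0/\lambda$ has a positive limit that does not depend on $K$. Require $K$ to be large enough that this limit lies in $(1/K,K)$.

Fix a smooth function $\chi$ that equals $e^z$ for $z\le1$ and is constant for $z\ge2$. Fix a continuous $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[1/K,K]$ and vanishes outside $(1/(2K),2K)$.

In period $i\le N$, write $R=R_{i-1}$ and $\tau=\tau_{i-1}$, and define
$$h=2\sqrt R,\qquad s=\zeta(R/\lambda)\frac{J(R,\tau)}{\tau},\qquad\beta=\frac{as^2}{4h},$$
$$\psi(y)=as\Big[\chi\Big(\frac{y-a}{h}\Big)-\chi\Big(\frac{-y-a}{h}\Big)\Big].$$
The debt is updated by
$$R_i=R_{i-1}+\beta-\psi(q_i-m).$$

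For $R$ in $I_n=[\lambda/(4K),4K\lambda]$, the width $h$ is of order $n^{-1/3}$, and
$$s=O(1/n),\quad\beta=O(\lambda/n),\quad\|\psi\|_\infty=O(1/n),\quad\|\psi'\|_\infty=O(\lambda),\quad\|\psi''\|_\infty=O(n^{-1/3}).$$
Thus the debt changes by $o(\lambda)$ per period. It stops changing once $R/\lambda$ leaves $(1/(2K),2K)$. It therefore stays in $I_n$ under every plan.

Let $T$ be the recentred High $X$ statistic of the last $n-N$ readings, with $X=\lceil1/\lambda\rceil$. Let $Z$ be its error under passive play. By (7),
$$EZ^2\le8a^2\lambda^2/\eta^2. \tag{10}$$
There is no fine, and the baseline is
$$b=m-\eta\lambda-R_N/\delta-2\,(m-T-D\lambda)^+ . \tag{11}$$
This is a continuous function of the message and the readings.

Write $\varepsilon=m-\mu$. Whenever $\varepsilon\le\eta\lambda$, formula (11) gives $b\le\mu$. The next steps show that larger messages are never optimal.

### Step 2. One period

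Let $0\le\varepsilon\le D'\lambda$. Let $\Lambda$ be a function on $I_n$ with $\Lambda^{(j)}=O(\lambda^{1-j})$ for $j=1,2,3$. The claim is that
$$E\min_d\big\{c(d)+\Lambda\big(R+\beta-\psi(\theta-\varepsilon+d)\big)\big\}=\Lambda+(\beta+\varepsilon s)\Lambda'-\beta\Lambda'^2+\beta h^2\Lambda''+o(\lambda/n), \tag{12}$$
where $\Lambda$ and its derivatives on the right are evaluated at $R$.

To prove it, put $g(y)=\Lambda(R+\beta-\psi(y))$. This function is bounded, with $g'=O(\lambda)$ and $g''=O(n^{-1/3})$. A minimizer over all real $d$ satisfies $c'(d)=-g'(y+d)$, so it is $O(\lambda)$. It is therefore feasible and lies on the quadratic branch of $c$. Taylor's formula gives
$$\min_d\{c(d)+g(y+d)\}=g(y)-(\tfrac12+o(1))\,g'(y)^2 .$$
Since $\beta-\psi=o(\lambda)$, it also gives
$$g=\Lambda+\Lambda'(\beta-\psi)+\big(\tfrac12\Lambda''+o(1/\lambda)\big)(\beta-\psi)^2,\qquad g'^2=(\Lambda'^2+o(1))\,\psi'^2 .$$

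Now take $y=\theta-\varepsilon$. Since $\varepsilon/h\to0$, both arguments of $\chi$ are at most 1. Hence $\psi(y)=2as\,e^{-a/h}\sinh(y/h)$. Integration over $\theta\in[-a,a]$ gives
$$E\psi=-\varepsilon s\,(1+o(1)),\qquad E\psi^2=2\beta h^2(1+o(1)),\qquad E\psi'^2=2\beta\,(1+o(1)).$$
These formulas prove (12).

Two choices of $\Lambda$ are needed. For $\Lambda(R)=R$, the right side of (12) is $R+\varepsilon s+o(\lambda/n)$. Every plan with message $\mu+\varepsilon$ therefore satisfies
$$E_{i-1}[c_i+R_i]\ge R_{i-1}-o(\lambda/n). \tag{13}$$
When $\varepsilon=0$, the minimizing deviations give equality up to $o(\lambda/n)$.

Next take $\Lambda(R)=R+\varepsilon J(R,\tau-1)$, and suppose that $R\in[\lambda/K,K\lambda]$. Then $s=J/\tau$ and $\beta=R/(3\tau)$. It follows that
$$\beta J_R=\frac s4,\qquad\beta h^2J_{RR}=-\frac s4,\qquad J(R,\tau-1)=J(R,\tau)-\frac s2+O(n^{-2}).$$
Replacing $\tau-1$ by $\tau$ in $J_R$ and $J_{RR}$ changes them by a factor $1+O(1/n)$. Up to $o(\lambda/n)$, the right side of (12) is thus
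$$R+\varepsilon J-\frac{\varepsilon s}2+(\beta+\varepsilon s)(1+\varepsilon J_R)-\beta(1+\varepsilon J_R)^2-\frac{\varepsilon s}4=R+\varepsilon J+\frac34\varepsilon^2sJ_R .$$
The last term is nonnegative. Hence, while $R_{i-1}\in[\lambda/K,K\lambda]$, every plan with message $\mu+\varepsilon$ satisfies
$$E_{i-1}[c_i+R_i+\varepsilon J(R_i,\tau_i)]\ge R_{i-1}+\varepsilon J(R_{i-1},\tau_{i-1})-o(\lambda/n). \tag{14}$$

For any plan, write $P=E[\sum_{i\le N}c_i+R_N]$.

### Step 3. The truthful message

Let the consumer send $m=\mu$, use the minimizing deviations for $\Lambda(R)=R$ up to period $N$, and be passive afterwards. Then $P=R_0+o(\lambda)$. By convexity, $W(z)-W(0)\ge\delta z$. The payoff is therefore at least
$$-\eta\delta\lambda-P-2\delta\,E(-Z-D\lambda)^+ .$$
Use $(x-D\lambda)^+\le x^2/(4D\lambda)$ and (10), and choose $D=16a^2/\eta^4$. The payoff is then at least $V_*-o(\lambda)$, where
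$$V_*=-R_0-\eta\delta\lambda-\eta^2\delta\lambda/4. \tag{15}$$

### Step 4. Large overstatements

Suppose $\varepsilon>D'\lambda$. From (11),
$$b-\mu\le-(D'-2D)\lambda+2|T-\mu|.$$
Apply (8) to the last $n-N$ periods. The payoff of any plan is at most
$$W\big(-(D'-2D)\lambda\big)-W(0)+2\rho E|Z|+2\rho^2/X .$$
By (10), this is at most
$$\big[-\delta(D'-2D)+6\rho a/\eta+2\rho^2+o(1)\big]\lambda.$$
Choose $D'>\eta$ so large that this is below $V_*-\lambda$ for all large $n$. The choice does not depend on $K$.

### Step 5. Small overstatements

Suppose $\eta\lambda<\varepsilon\le D'\lambda$, and consider any plan with this message. Let $\sigma$ be the first $i\le N$ with $R_i\notin[\lambda/K,K\lambda]$, or $N$ if there is none. Put
$$P_\sigma=E\Big[\sum_{i\le\sigma}c_i+R_\sigma\Big],\qquad U=R_0+(1+\eta)\delta\varepsilon .$$
Sum (14) up to $\sigma$, using $J(R_0,\tau_0)\ge(1+\eta)\delta$. Sum (13) after $\sigma$. The results are
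$$P_\sigma+\varepsilon EJ(R_\sigma,\tau_\sigma)\ge U-o(\lambda),\qquad P\ge P_\sigma-o(\lambda).$$

Write $x=R_\sigma/\lambda$. Then $J(R_\sigma,\tau_\sigma)=Ax^{3/4}(\tau_\sigma/n)^{1/2}$, with $\tau_\sigma/n\le2$. At time $\sigma$, either $x<1/K$, or $x>K$, or $\tau_\sigma/n=1/K$. In each case,
$$J(R_\sigma,\tau_\sigma)\le2AK^{-1/4}(1+x).$$
With $\omega=2AD'K^{-1/4}$, it follows that $\varepsilon EJ(R_\sigma,\tau_\sigma)\le\omega(\lambda+P_\sigma)$. Solving for $P_\sigma$ gives
$$P\ge U-\omega(\lambda+U)-o(\lambda).$$
The ratio $U/\lambda$ is bounded independently of $K$. Choose $K$ so large that $\omega(\lambda+U)\le\eta^2\delta\lambda/4$.

By (11), $b-\mu\le\varepsilon-\eta\lambda-R_N/\delta$, and the right side is $O(\lambda)$. The function $W$ is nondecreasing, with $W(z)-W(0)=\delta z+O(z^2)$. Hence the payoff is at most
$$\begin{aligned}\delta\varepsilon-\eta\delta\lambda-P+o(\lambda)&\le-R_0-\eta\delta\lambda-\eta\delta\varepsilon+\eta^2\delta\lambda/4+o(\lambda)\\&\le V_*-\eta^2\delta\lambda/2+o(\lambda).\end{aligned}$$

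### Step 6. Conclusion and removal of the message

By Steps 3–5, every message with $\varepsilon>\eta\lambda$ is worse than the truthful one by at least a fixed positive multiple of $\lambda$. The program is therefore inflation-free. By (15), for large $n$,
$$L=\sup_{\mu\in Q}(-V(\mu))\le R_0+2\eta\delta\lambda .$$

To obtain a plain program, add one period at the beginning, with reading $q_0$. Define $m$ as a continuous function of $q_0$ that has period $1/n$ and range $Q$. Whatever the shock in that period, the consumer can produce any message with a feasible deviation of size at most $1/n$. This costs at most $1/(2n^2)=o(\lambda)$.

The continuation payoff depends on $q_0$ only through $m$. The gap above therefore still excludes $\varepsilon>\eta\lambda$, and the loss increases by at most $1/(2n^2)$. The additional period does not affect the leading term.

For each $\eta$, this gives continuous, plain, inflation-free programs with
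$$\limsup_{n\to\infty}n^{2/3}L\le\frac{(1+\eta)^{4/3}}{(1-\eta)^{2/3}}\cdot\frac{(3a\delta^2)^{2/3}}{4}+2\eta\delta .$$
Letting $\eta$ tend to zero sufficiently slowly with $n$ proves the theorem. ∎
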